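# A Short Proof of the Value of Sequences over Sets for Learning of Influence Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dahleh, Tsitsiklis, and Zoumpoulis showed that learning which of $n$ agents influence the center of a star takes $\Theta(n^2\log n)$ samples when only the set of adopters is recorded, and $\Theta(n\log n)$ samples when their order is recorded. We give a short proof that treats both kinds of data at once. A simple elimination rule is an optimal estimator, so the upper bounds follow from a union bound and the lower bounds from Markov's inequality. No coupon collector analysis is needed. A brief additional argument gives the leading constants for every horizon rate.

**Keywords:** Network inference, sample complexity, sets and sequences, group testing

## 1 Introduction

A patient falls ill along with several of her contacts; a user installs an app that some of her friends also install; a bank fails in the same quarter as a few of its counterparties. In each case we would like to know who set off whom, and the records may or may not preserve the order of events. Dahleh, Tsitsiklis, and Zoumpoulis (2014) asked how much that order is worth. Their main result (their Proposition 2) is that, in a star with $n$ potential influencers, it lowers the number of samples needed from $\Theta(n^2\log n)$ to $\Theta(n\log n)$. We give a simpler proof of all four bounds in this statement.

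**Motivation.** The work lies in the lower bounds. For sequences, the original proof studies the number of samples until every influencer has been seen to trigger the center. This is a coupon collector problem with a random number of coupons. Its mean is estimated with harmonic numbers and Jensen's inequality, its variance is estimated separately, and Chebyshev's inequality is applied. For sets, the reader is referred to Zoumpoulis (2014).[^1]

Influencers compete to be the trigger, which makes the evidence about them dependent. We look instead at the agents who have *no* influence. They do not compete, and once everything else is fixed they are ruled out independently.

**Background and related literature.** The sample complexity of network inference has been studied in other cascade models by Netrapalli and Sanghavi (2012) and by Abrahao, Chierichetti, Kleinberg, and Panconesi (2013).

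Our argument is closest to work on group testing. With sets, each sample is a pooled test. With sequences, it is a cascaded test in the sense of Mirza, Karamchandani, and Balachandran (2024); see also McMorrow, Karamchandani, and Jaggi (2026). Three ideas that we use come from earlier work:

- For sets, our estimator is the classical elimination rule (Kautz and Singleton, 1964; Valiant, 1984). Chan, Che, Jaggi, and Saligrama (2011) call it COMP and analyze it by a union bound.
- Bounding the probability of success by counting distinct outcomes is the method of Baldassini, Johnson, and Aldridge (2013).
- Aldridge, Baldassini, and Johnson (2014) note that COMP returns the largest set consistent with the data. Aldridge (2017, Lemma 2) bounds its success by conditioning on the number of negative tests and splitting at a threshold. Our identity (2) and its use are a continuous-time counterpart of that step.

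Aldridge's theorem concerns sparse sets and pools with independent membership, so it does not apply here: about half of the agents are influencers, and the shared horizon makes adoptions dependent. His converse also needs a second decoder and inclusion–exclusion. What we add is that, in the present problem, elimination alone is exactly optimal, and that a single time window governs it in both data modes.

**Overview.** Section 2 describes the model. Section 3 states the main result as Proposition 1 and then two refinements. The Appendix contains the proofs, which use none of the results cited above.

## 2 The Model

We use the star model of Dahleh et al. (2014). An unknown set $L\subseteq\{1,\dots,n\}$ of *influencers* has infinite influence rate on the *star agent* $n+1$, and all other influence rates are zero. Each agent belongs to $L$ independently with probability $1/2$, so $L$ is uniform over the $2^n$ hypotheses. Learning all the influence rates means recovering $L$.

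There are $k$ products. For product $c$, each agent $i\le n$ has an exponential clock $T_c^i$ of rate $\lambda$, and the horizon is an exponential clock $H_c$ of rate $\lambda_{hor}$. The clocks are independent of one another and of $L$. We discard the null event that two of them coincide. Agent $i$ adopts at time $T_c^i$ if $T_c^i<H_c$, and otherwise never. Put
$$\tau_c=\min_{i\in L}T_c^i,\qquad \min\emptyset=\infty .$$
The star agent adopts exactly when $\tau_c<H_c$. She then does so immediately after the influencer attaining the minimum, whom we call the *trigger*.[^2]

With *sets*, the learner sees who adopted each product. With *sequences*, the learner also sees the order of the adoptions. Neither depends on the unit of time, so we take $\lambda=1$; in particular, it does not matter whether $\lambda$ is known. Estimators may be randomized, logarithms are natural, and $n\ge2$.

## 3 Theoretical Guarantees for the Star Network

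### 3.1 An Algorithm for Learning

A product that the star agent does not adopt *clears* all of its adopters. With sequences, a product that she does adopt also clears everyone who adopted it before the trigger. The *elimination estimator* $\hat L$ is the set of agents in $\{1,\dots,n\}$ who are never cleared. No influencer can be cleared, so $L\subseteq\hat L$.

### 3.2 Learning with Sets and with Sequences

The following is Proposition 2 of Dahleh et al. (2014), with explicit constants.

**Proposition 1.** *Let $\lambda_{hor}=\lambda$ and $\delta\in(0,1)$. Put $d=2$ for sets and $d=1$ for sequences.*

*(i) If $k\ge (n+1)^d\log\frac n\delta$, then $\hat L=L$ with probability at least $1-\delta$, for every $L$.*

*(ii) If some estimator recovers $L$ with probability at least $1-\delta$, then*
$$k\ \ge\ \frac{1-\delta-o(1)}{2}\left(\frac n3\right)^{d}\log n,$$
*where the $o(1)$ term depends only on $n$.*

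*Thus $O(n^2\log\frac n\delta)$ products suffice and $\Omega(n^2\log n)$ are needed with sets, while $O(n\log\frac n\delta)$ suffice and $\Omega(n\log n)$ are needed with sequences.*

### 3.3 Leading Constants for a General Horizon

The results of this subsection are not needed for Proposition 1. Let $h=\lambda_{hor}/\lambda>0$ depend on $n$ in any way, and put
$$N=\frac{(n/2+h)^2}{h}\ \text{ for sets},\qquad N=\frac n2+h\ \text{ for sequences}.$$

**Proposition 2.** *Fix $\epsilon\in(0,1)$ and let $n\to\infty$. If $k\ge(1+\epsilon)N\log n$, then $\mathbb P(\hat L=L)\to1$. If $k\le(1-\epsilon)N\log n$, then every estimator recovers $L$ with probability tending to $0$.*

**Proposition 3.** *The least probability of error in deciding whether a given agent belongs to $L$ is $\frac12e^{-k/N}+o(1)$, uniformly in $k$.*

**Table 1.** Number of products needed for a fixed error probability $\delta$, up to a factor $1+o(1)$. In the first row, $\delta<1/2$ and $a=\log\frac1{2\delta}$.

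| | Sets, $h=1$ | Sequences, $h=1$ | Sets, $h=n$ | Sequences, $h=n$ |
|---|---|---|---|---|
| One edge | $\frac14an^2$ | $\frac12an$ | $\frac94an$ | $\frac32an$ |
| All edges | $\frac14n^2\log n$ | $\frac12n\log n$ | $\frac94n\log n$ | $\frac32n\log n$ |

This supplies the constant in each of the eight entries of Table 1 of Dahleh et al. (2014).

### 3.4 Discussion

Each product offers a window of time during which an agent who adopts is cleared. With sequences, the window lasts until the first influencer adopts or the horizon ends, so for $h=1$ its mean length is of order $1/n$. With sets, the same window counts only if the horizon is what closes it, which costs another factor of order $1/n$. To clear about $n/2$ independent agents, the windows must add up to about $\log n$. This accounts for both the logarithm and the gap between the data modes.

## 4 Conclusion

The separation between sets and sequences comes down to the mean length of one window. For any horizon, sets need asymptotically $1+n/(2h)$ times as many products as sequences. Our proof that elimination is optimal uses the uniform prior. We have not treated the separate results of Dahleh et al. (2014) on other priors and other topologies.

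## Appendix

### Proof of Proposition 1

**The upper bound.** Fix $L$, write $m=|L|$, and take $i\notin L$, so that $m\le n-1$. For a given product, consider the $m+2$ i.i.d. clocks of agent $i$, the horizon, and the influencers. With sequences, $i$ is cleared when her clock is the smallest, which has probability $1/(m+2)$. With sets, she is cleared when her clock is the smallest and the horizon is next, which has probability $1/((m+2)(m+1))$. In either case the probability is at least $(n+1)^{-d}$. By the union bound,
$$\mathbb P(\hat L\ne L\mid L)\le n\,e^{-k/(n+1)^d},$$
which proves (i).

**Elimination is optimal.** Fix all the clocks. We claim that every hypothesis $K$ with $L\subseteq K\subseteq\hat L$ produces the same data as $L$. Only the star agent's behavior depends on the hypothesis, so there are two cases for each product.

- If she does not adopt under $L$, then all the adopters are cleared and lie outside $K$. Hence she does not adopt under $K$.
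- If she adopts under $L$, then her trigger lies in $K$, so she adopts under $K$. With sequences, all earlier adopters are cleared and lie outside $K$, so the trigger is also the same.

Now group the $2^n$ hypotheses into classes according to the data they produce. Any estimator, with its random choices fixed, gives one answer per class, so it is correct on at most one member of each class. By the claim, the answer $\hat L$ belongs to the class, so elimination is correct on exactly one member of each. Since $L$ is uniform and independent of what we fixed, no estimator succeeds with probability greater than $\mathbb P(\hat L=L)$.

**The lower bound.** Condition on $L$, with $m=|L|$. Product $c$ clears agent $i$ exactly when $T_c^i<W_c$, where
$$W_c=\begin{cases}\min(H_c,\tau_c)&\text{with sequences},\\[2pt] H_c\,\mathbb 1_{\{H_c<\tau_c\}}&\text{with sets}.\end{cases}$$
Since $\mathbb P(\tau_c>t\mid L)=e^{-mt}$, the mean of $W_c$ is $\int_0^\infty e^{-(m+1)t}\,dt$ in the first case and $\int_0^\infty te^{-(m+1)t}\,dt$ in the second. The total window $Z=W_1+\dots+W_k$ therefore satisfies
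$$\mathbb E[Z\mid L]=\frac{k}{(m+1)^d}.\tag{1}$$

The windows do not involve the clocks of the agents outside $L$. Given the windows, these $n-m$ agents thus escape clearing independently, each with probability $\prod_c e^{-W_c}=e^{-Z}$. Hence
$$\mathbb P(\hat L=L\mid L)=\mathbb E\left[(1-e^{-Z})^{n-m}\,\middle|\,L\right].\tag{2}$$

Suppose $n/3\le m\le 2n/3$. When $Z\le\frac12\log n$, the quantity inside the expectation is at most $(1-n^{-1/2})^{n/3}\le e^{-\sqrt n/3}$. Bounding the probability that $Z>\frac12\log n$ by (1) and Markov's inequality, we obtain
$$\mathbb P(\hat L=L\mid L)\le e^{-\sqrt n/3}+\frac{2k\,(3/n)^d}{\log n}.$$
By the law of large numbers, $n/3\le|L|\le2n/3$ with probability $1-o(1)$. So if any estimator succeeds with probability at least $1-\delta$, then
$$1-\delta\ \le\ \mathbb P(\hat L=L)\ \le\ \frac{2k\,(3/n)^d}{\log n}+o(1),$$
which proves (ii). □

### Proof of Proposition 2

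Neither the optimality of elimination nor identity (2) used the horizon rate, so both remain valid.

Condition on $L$, with $m=|L|$. The variable $\min(H_c,\tau_c)$ is exponential with rate $m+h$. It is independent of the event $\{H_c<\tau_c\}$, which has probability $h/(m+h)$. Put $b=h/(m+h)$ for sets and $b=1$ for sequences, and let $q$ be the probability that a given product clears a given agent outside $L$. Then
$$\mathbb E[W_c]=\frac b{m+h},\qquad \mathbb E[W_c^2]=\frac{2b}{(m+h)^2},\qquad q=\mathbb E[1-e^{-W_c}]=\frac b{m+h+1}.$$
Call $L$ *typical* if $|m-n/2|\le n^{2/3}$. By Chebyshev's inequality, the prior gives typical sets probability $1-o(1)$. Uniformly over typical $L$ and over $h$,
$$\mathbb E[W_c]=\frac{1+o(1)}N,\qquad q=\frac{1+o(1)}N.\tag{3}$$

Let $L$ be typical. If $k\ge(1+\epsilon)N\log n$, then elimination fails with probability at most $ne^{-kq}\le n^{-\epsilon+o(1)}\to0$.

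If $k\le(1-\epsilon)N\log n$, then
$$\mathbb E[Z]\le(1-\epsilon+o(1))\log n,\qquad \operatorname{var}(Z)\le k\,\mathbb E[W_1^2]=\frac{2\,\mathbb E[Z]}{m+h}=o(1).$$
By Chebyshev's inequality, $Z\le(1-\epsilon/2)\log n$ with probability $1-o(1)$. By (2), elimination succeeds with probability at most
$$o(1)+\exp\left(-(n-m)\,n^{-1+\epsilon/2}\right)=o(1).$$
Averaging over $L$ and using the optimality of elimination completes the proof. □

### Proof of Proposition 3

Let $i$ be the given agent. Fix the clocks and the estimator's random choices, and pair each hypothesis $L\not\ni i$ with $L\cup\{i\}$. If $i$ is not cleared under $L$, then $L\subseteq L\cup\{i\}\subseteq\hat L$. By the claim in the proof of Proposition 1, the two hypotheses then produce the same data, so the estimator is wrong about $i$ under one of them.

Since all hypotheses are equally likely, every estimator errs with probability at least
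$$\mathbb P(i\notin L,\ i\in\hat L)=\tfrac12\,\mathbb E\left[(1-q)^k\,\middle|\,i\notin L\right],$$
and elimination attains this value.

Given $i\notin L$, the set $L$ is still typical with probability $1-o(1)$. For typical $L$, (3) and $N\ge n/2$ give
$$(1-q)^k=e^{-(1+o(1))k/N}=e^{-k/N}+o(1).$$
The last step is uniform in $k$, because $\sup_{x\ge0}|e^{-(1+\eta)x}-e^{-x}|\to0$ as $\eta\to0$. □

[^1]: We have not consulted this thesis. Our comparison is with the proof printed in Dahleh et al. (2014).

[^2]: Giving the star agent and her trigger the same rank would convey the same information.
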